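# Minimax Learning Delay of Hybrid Split and Federated Learning for Ill-Conditioned Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid split and federated learning (HSFL), a device computes gradients either alone, in parallel with the other devices, or jointly with a server that handles one device at a time. We determine the least worst-case time in which such a system can learn, over all randomized, adaptive, and asynchronous schemes. We consider smooth convex sample losses with a quadratic regularizer, in the ill-conditioned regime and in unrestricted dimension. Delays are known, constant in time, and affine in the batch size, and they may differ arbitrarily among devices. With one cut layer per device, the time needed for a small relative error $\epsilon$ is $\ln(1/\epsilon)/\theta^*$ up to absolute constants, where $\theta^*$ is given by an explicit scalar inequality. With $M$ selectable cut layers, our upper and lower bounds differ by $O(M^{3/2})$. The upper bound is attained by letting each device work at several time scales, each with its own mode and batch size. Finally, the best assignment of one permanent mode to each device loses a factor $O(N^{1/4})$ in the rate $\theta^*$, where $N$ is the total number of samples, and this factor is attained.

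## I. Introduction

Edge networks offer two ways to train on data that stay on mobile devices. In federated learning (FL), devices compute in parallel and report to a server [3]. In split learning (SL), a device evaluates the first layers of the model and the server evaluates the rest [4]. FL is limited by weak processors and long uploads. SL can shorten an individual computation, but the devices must queue for the server.

HSFL uses both modes in one system [2]. Guo *et al.* [1] ask how modes, batch sizes, cut layers, and bandwidth should be chosen to minimize the overall learning delay. They prove a one-round convergence bound for one update rule. They then optimize a per-round surrogate whose two weights are tuned experimentally. This leaves three questions open:

- **Q1:** What is the smallest overall delay that *any* scheme can achieve on a given system?
- **Q2:** How should modes, batch sizes, and cut layers be combined to achieve it?
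- **Q3:** How much is lost if every device keeps a single mode?

We study these questions in the delay model of [1], with channels and bandwidth shares held fixed. The sample losses are smooth and convex, the regularizer is quadratic, and the problem is ill-conditioned in the sense of Assumption 2. Our answers are as follows.

- **A1:** A target convergence rate $\theta$ places an explicit load $P_k(\theta)$ on the system for each device $k$. The best rate is the one at which the loads add up to one (Theorem 1). This holds up to absolute constants for one cut layer per device, and up to $O(M^{3/2})$ for $M$ cut layers. No factor depends on the number of devices, the data sizes, the condition numbers, or the spread of the delays.
- **A2:** Each device runs a short ladder of nested gradient estimates. At most one rung uses FL, and the others use SL. The batch size of a rung is the geometric mean of its two endpoints, rounded up (Section V).
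- **A3:** The best permanent assignment loses at most a factor $4N^{1/4}$ in the rate. On some systems, every permanent assignment loses at least $N^{1/4}/9$ (Corollary 2).

Section II reviews earlier work, and Section III describes the workflow and delays. Section IV states the main theorem, and Section V designs the algorithm. Section VI compares it with fixed-mode baselines, and Section VII concludes. The two main proofs are in the appendices.

## II. Related Works

We first discuss frameworks that combine the two modes, and then the relevant complexity theory.

### A. Frameworks Combining SL and FL

HSFL was proposed in [2], and [1] added batch size optimization. Sequential and parallel training are compared in [5] for specific update rules. Recent work minimizes makespan [6] or optimizes resources [7] in split architectures. These works optimize or analyze a prescribed training procedure, whereas our lower bound concerns all procedures.

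The closest algorithmic precedent is distributed SVRG [12]. It computes full gradients in parallel and performs the stochastic updates sequentially. Its accelerated version saves a square-root factor in communication rounds, and a lower bound for a class of methods matches this up to logarithms. That model has identical machines and no choice between two modes with different delays.

### B. Optimal Methods and Lower Bounds

For one processor, finite-sum complexity is understood through variance reduction [8], [9] and the lower bounds of [10]. Unequal condition numbers are treated in [11], two oracles of unequal cost in [21], and networks of equally fast processors in [13]. Optimal times under unequal worker speeds are known for stochastic gradients with bounded variance [14], [15], and for large nonconvex finite sums that every worker can access [16]. We know of no earlier characterization that covers private data, batch-dependent delays, parallel processors, and a shared sequential server together.

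Our proofs borrow several ideas:

- Momentum toward stale reference points comes from Katyusha [9].
- Nested gradient differences appear in [18].
- Acceleration driven by Poisson clocks appears in [19].
- One proximal term per time scale is used in [17], whose rates depend on weighted averages of the update periods and their squares.
- The lower bound starts from Nesterov's chain [20] and uses the flat regions and random rotations of [10].

The additional ingredients are the ladder, a stack that lets fixed-latency devices feed Poisson clocks, and weighted chains with delay-dependent strides.

## III. Learning Workflow and Delay Model

### A. Learning Workflow

Device $k\in\{1,\dots,K\}$ holds $D_k$ samples, and $N=\sum_kD_k$. The goal is to find the minimizer $x^*\in\mathbb R^d$ of

$$
F(x)=\frac{\mu}{2}\|x\|^2+\sum_{k=1}^K f_k(x),\qquad f_k=\frac1{D_k}\sum_{i=1}^{D_k}f_{k,i},\tag{1}
$$

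where $\mu>0$. The usual weight $1/K$ is absorbed into $f_{k,i}$. We write $\Delta=F(0)-F(x^*)$.

**Assumption 1.** Each $f_{k,i}$ is convex and has an $L_k$-Lipschitz gradient.

**Assumption 2.** For every $k$, $\kappa_k:=L_k/\mu\ge D_k$.

For equal data sizes and $\ell$-smooth unweighted losses, Assumption 2 reads $\ell/\mu\ge N$. This is the usual regime in which acceleration matters for finite sums.

A *job* specifies a device, a mode, and a batch of $\xi\ge1$ pairs, each consisting of a local sample and a point. The pairs are fixed at launch. On completion, the server receives the corresponding loss values and gradients. Each device runs at most one FL job at a time, and the whole system runs at most one SL job at a time.

A *scheme* is any randomized rule that launches jobs on the basis of the answers received so far and finally outputs a point. It knows all system parameters and need not work in rounds. The workflow of [1] is one such scheme.

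### B. Learning Delay

A job of size $\xi$ on device $k$ lasts

$$
\tau_k^{\rm F}(\xi)=\Lambda_k^{\rm F}+\Gamma_k^{\rm F}\xi
\quad\text{or}\quad
\tau_k^{\rm S}(\xi)=\min_{1\le l\le M}\big(\Lambda_{k,l}^{\rm S}+\Gamma_{k,l}^{\rm S}\xi\big)\tag{2}
$$

in FL or SL mode, respectively. Here $l$ is the cut layer, which may be chosen anew for each job. The coefficients $\Lambda\ge0$ account for model transfer, and the coefficients $\Gamma>0$ for per-sample computation and communication. They are those of [1, Sec. V-C], held constant in time. The server's vector arithmetic is free, like aggregation in [1].

We extend (2) to real arguments. In both modes,

$$
\tau(m)\text{ is nondecreasing and }\tau(m)/m\text{ is nonincreasing}.\tag{3}
$$

## IV. Problem Formulation and Delay Analysis

### A. Problem Formulation

Let $T^*(\epsilon)$ be the infimum of the deadlines $T$ with the following property. Some scheme, for every dimension and all losses satisfying Assumption 1, outputs by time $T$ a point $\hat x$ such that

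$$
\Pr\Big[\frac\mu2\|\hat x-x^*\|^2\le\epsilon\Delta\Big]\ge\frac23 .
$$

For a target rate $\theta>0$, define

$$
u_k(m)=\frac1\theta\sqrt{\frac m{\kappa_k}},\qquad m>0 .
$$

Informally, device $k$ must deliver a batch of size $m$ once every $u_k(m)$ time units. A real number $m\in[1,D_k]$ is *late* if $\tau_k^{\rm F}(m)\ge u_k(m)$. A device is *prompt* if $m=1$ is not late. The *load* of device $k$ is

$$
P_k(\theta)=\max\left\{\ \max_{m\text{ late}}\frac{\tau_k^{\rm S}(m)}{u_k(m)},\ \
\mathbf 1_{\{k\text{ prompt}\}}\frac{\tau_k^{\rm F}(1)\min\{\tau_k^{\rm F}(1),\tau_k^{\rm S}(1)\}}{u_k(1)^2}\right\},\tag{4}
$$

where an empty maximum is zero. Finally, set

$$
P(\theta)=\sum_kP_k(\theta),\qquad \theta^*=\sup\{\theta:P(\theta)\le1\}.\tag{5}
$$

### B. Delay Analysis

**Lemma 1.** For $g\ge1$, $P_k(g\theta)\ge gP_k(\theta)$. Moreover, $0<\theta^*<\infty$, $P(\theta)\le1$ for $\theta<\theta^*$, and $P(8\theta^*)>4$.

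*Proof.* Late sizes remain late when $\theta$ is multiplied by $g$, so the first term of (4) grows by a factor at least $g$. The second term grows by $g^2$ if the device remains prompt. If the device ceases to be prompt, the new first term is at least $g\tau_k^{\rm S}(1)/u_k(1)$, with $u_k$ evaluated at $\theta$. This is at least $g$ times the old second term. The remaining claims follow because $P>0$ and $P(\theta)\to0$ as $\theta\to0$. ∎

**Theorem 1.** There are absolute constants $c,C,\epsilon_0>0$ such that, under Assumptions 1 and 2, for all delays (2) and all $0<\epsilon\le\epsilon_0$,

$$
c\,\frac{\ln(1/\epsilon)}{\theta^*}\ \le\ T^*(\epsilon)\ \le\ CM^{3/2}\,\frac{\ln(1/\epsilon)}{\theta^*}.
$$

*Proof.* The upper bound is derived from Theorem 2 in Section V-D. The lower bound is proved in Appendix B. ∎

Our jobs, like those of [1], take no local steps. The next result shows that this restriction is often immaterial.

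**Proposition 1.** Suppose that the devices can be divided into pairs with identical parameters. Then Theorem 1 remains true, with other absolute constants, if a job of size $\xi$ may choose each sample and point from its own earlier answers.

*Proof.* See Appendix B-E. ∎

**Remark 1.** Theorem 1 has the following consequences.

- Suppose that $D_k=1$, and write $a_k=\tau^{\rm F}_k(1)$ and $b_k=\tau^{\rm S}_k(1)$, with $b_k\le a_k$. Then $P_k=\min\{\theta b_k\sqrt{\kappa_k},\theta^2a_kb_k\kappa_k\}$. If $\max_k\kappa_ka_k^2\le\sum_k\kappa_ka_kb_k$, it follows that $1/\theta^*=(\sum_k\kappa_ka_kb_k)^{1/2}$. Each device then counts through the geometric mean of its two delays.
- The rate $\theta^*$ can be computed by bisection and involves no tuning weights. Bandwidth enters only through (2), so fixed bandwidth allocations can be compared by their values of $\theta^*$.
- The loss gap satisfies $\frac\mu2\|x-x^*\|^2\le F(x)-F(x^*)\le(1+\sum_k\kappa_k)\frac\mu2\|x-x^*\|^2$. Hence the theorem also holds for the criterion $F(\hat x)-F(x^*)\le\epsilon\Delta$ if, in addition, $\epsilon\le1/(1+\sum_k\kappa_k)$.

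## V. Algorithm Design

Fix $\theta$ with $P(\theta)\le1$. When discussing one device we drop its index, except in $P_k$. Thus $f$ is its loss and $f_i$ is one of its sample losses.

### A. Algorithm Sketch

The server evolves one model $x(t)$ in a virtual time $t$. Each device contributes an exact gradient at an old reference point, plus sampled gradient differences between increasingly recent points. Every job uses a single point and needs to return only a batch average.

> **Algorithm 1: Multi-time-scale HSFL**
>
> 1. Build the ladder of each device as in Section V-B.
> 2. Compute every $\nabla f_k(0)$ and set $x(0)=0$.
> 3. Evolve (8) and (9), running the jobs as in Section V-D.
> 4. Output $x(\bar t)$ at the virtual horizon $\bar t$.

### B. Learning Mode, Cut Layer, and Batch Size Design

The function $\tau^{\rm F}(m)-u(m)$ is convex in $\sqrt m$. Therefore the sizes that are not late form an interval, relatively open in $[1,D]$. If this interval is nonempty, define two numbers $m^-<m^+$:

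- $m^+$ is its supremum.
- $m^-$ is its infimum if the device is not prompt. For a prompt device, $m^-=(\tau^{\rm F}(1)/u(1))^2<1$.

The *ladder* $D=m_0>m_1>\dots>m_J$ lists $D$, the numbers $m^\pm$ if they are defined, all late breakpoints of $\tau^{\rm S}$, and the number $1$ if it is late. Thus $J\le M+2$. The last entry $m_J$ equals $m^-$ for a prompt device and $1$ otherwise.

*Rung* $j$ is the interval $[m_j,m_{j-1}]$. The rung $[m^-,m^+]$, if present, uses FL, and we denote its index by $r$. Every other rung consists of late sizes, and one cut layer is optimal throughout it. Such a rung uses SL with that cut layer. The periods and batch sizes are

$$
h_j=2^{\lceil\log_2u(m_j)\rceil}\quad(0\le j\le J),\qquad
\xi_j=\big\lceil\sqrt{m_{j-1}m_j}\,\big\rceil\quad(1\le j\le J).\tag{6}
$$

Each period divides the preceding one. Assumption 2 gives $\theta h_0\le2$.

A device is *damped* if it is prompt and $\tau^{\rm F}(1)\le\tau^{\rm S}(1)$. Otherwise it is *corrected*, and it also receives single-sample SL corrections at rate $\rho=\theta^2\kappa\,u(m_J)$.

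**Lemma 2.** The ladder has the following properties.

- (a) $\xi_j/h_j\ge\theta^2\kappa h_{j-1}/4$ on every rung.
- (b) $\tau^{\rm S}(\xi_j)\le4P_kh_j$ on an SL rung, and $\tau^{\rm F}(\xi_r)\le2h_r$ on the FL rung.
- (c) A damped device has $\theta^2\kappa h_J^2\le4P_k$. A corrected device has $\rho\,\tau^{\rm S}(1)\le P_k$ and $\rho\ge\theta^2\kappa h_J/2$.

*Proof.* We use $u(m_j)\le h_j<2u(m_j)$ and the identity

$$
\frac{\sqrt{m_{j-1}m_j}}{u(m_j)}=\frac{m_{j-1}}{u(m_{j-1})}=\theta^2\kappa\,u(m_{j-1}).
$$

Part (a) is immediate. On an SL rung, $\xi_j\le2\sqrt{m_{j-1}m_j}$ and both endpoints are late. With the coefficients of its cut layer,

$$
\frac{\tau^{\rm S}(\xi_j)}{u(m_j)}\le2\left(\frac{\Lambda^{\rm S}}{u(m_j)}+\frac{\Gamma^{\rm S}m_{j-1}}{u(m_{j-1})}\right)\le4P_k .
$$

On the FL rung, $\tau^{\rm F}(1)\le u(m^-)$ and $\Gamma^{\rm F}m^+\le u(m^+)$. Hence $\tau^{\rm F}(\xi_r)\le\tau^{\rm F}(1)+\Gamma^{\rm F}\sqrt{m^+m^-}\le2u(m^-)$.

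Part (c) follows from (4), since $u(1)^{-2}=\theta^2\kappa$ and $u(m_J)$ equals $\tau^{\rm F}(1)$ for a prompt device and $u(1)$ otherwise. ∎

**Remark 2.** SL plays two different roles. Above $m^+$, it supplies throughput that the device's processor lacks. Below $m^-$, it supplies fresher gradients than the FL latency permits. One device may need both.

### C. Model Update Design

Set

$$
\vartheta=\frac{\theta}{160\sqrt M},\qquad
\beta_j=\frac1{100M\vartheta h_j},\qquad
\beta=\sum_{j=0}^J\beta_j,\qquad
\eta=\frac L{1+\beta}.
$$

Rung $j$ has a Poisson clock $\mathcal N_j$ of rate $\rho_j=1/(8h_j)$. A corrected device has another clock $\mathcal N$ of rate $\rho$. All clocks of all devices are independent.

*1) The stack.* An FL device cannot answer on demand, so its results are prepared in advance. A device with an FL rung has a stack of *tokens*, kept at the server. Token $n\ge1$ is pushed at time $nh_r$, and every ring of $\mathcal N_r$ removes the top token. Token $0$ is present initially and is never removed. Let $n(t)$ be the index of the top token.

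*2) Reference points.* Extend all paths by zero to negative times. For a path $v$, let $[v]_h(t)$ be its average over $[(n-2)h,(n-1)h)$, where $n=\lfloor t/h\rfloor$. This average is known at least one period before time $t$. For $0\le j\le J$, define

$$
y_j(t)=\begin{cases}[q]_{h_j}\big(n(t)h_r\big)&\text{if there is an FL rung and }j\le r,\\ [q]_{h_j}(t)&\text{otherwise,}\end{cases}
$$

where

$$
q=\frac{x+\sum_j\beta_jy_j}{1+\beta},\qquad \hat q=\frac{z+\sum_j\beta_jy_j}{1+\beta}.\tag{7}
$$

The point $z$ and the query points $p_j$ depend on the kind of device.

- For a corrected device, $z=x$, so that $\hat q=q$, and $p_j=y_j$ for all $j$.
- For a damped device, $r=J$ and $z(t)=[x]_{h_J}(n(t)h_J)$. We take $p_j=y_j$ for $j<J$ and $p_J=\hat q$.

The definitions are not circular, because $y_j(t)$ depends only on earlier values of $q$. All points belonging to token $n\ge1$ are known at time $(n-1)h_r$.

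*3) Gradient estimates.* A *draw* on rung $j$ is the average of $\nabla f_i(p_j)-\nabla f_i(p_{j-1})$ over $\xi_j$ independent uniform samples. It takes two jobs. Each rung uses a *first draw* $\bar G_j$ continuously. At each ring of its clock, it also uses an independent *second draw* $G_j$ for the same pair of points.

- On the FL rung, both draws of token $n$ are computed during $[(n-1)h_r,nh_r)$. The second is left unused until the token is removed. Both draws of token $0$ are zero, since all its points are zero.
- On an SL rung, second draws are computed on demand. The pair of points is determined by a *label*. The label is $\lfloor n(t)h_r/h_j\rfloor$ if $j<r$, it is $(\lfloor t/h_j\rfloor,n(t))$ if $j>r$, and it is $\lfloor t/h_j\rfloor$ if there is no FL rung. One first draw is computed when a label first occurs, and is stored.

*4) Aggregation.* The model follows

$$
\frac\mu\vartheta\,dx=-\mu x\,dt-\sum_k dU_k,\tag{8}
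$$

where each device contributes

$$
dU=\Big[\nabla f(y_0)+\sum_{j=1}^J\bar G_j+\eta(x-z)\Big]dt
+\sum_{j=1}^J\frac{G_j-\bar G_j}{\rho_j}\,d\mathcal N_j
+\frac{\nabla f_i(q)-\nabla f_i(y_J)}{\rho}\,d\mathcal N .\tag{9}
$$

The last term is present only for corrected devices, and it uses a fresh uniform sample $i$ at each ring. Jumps are evaluated at left limits. Between events, (8) is a linear equation with a scalar coefficient, so the server can integrate it exactly.

### D. Schedule and Guarantee

The virtual clock stops while an SL job runs. Otherwise it advances at speed $1/12$.

The exact gradient at $[q]_{h_0}(nh_0)$ is needed from virtual time $nh_0$ on, and is stored. If $D$ is late, one SL job of duration at most $P_kh_0$ computes it at that time. Otherwise $r=1$, and the pass is split into $h_0/h_1$ FL jobs during the preceding period of length $h_0$. Each of these has at most $\lceil Dh_1/h_0\rceil\le2\xi_1$ samples, and so lasts at most $4h_1$.

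In one period $h_r$, a device therefore has four token jobs and at most one part of a pass. By Lemma 2, they take at most $12h_r$ time units, so the schedule is feasible.

**Theorem 2.** Let Assumptions 1 and 2 hold, let $P(\theta)\le1$, and let $\bar t>0$ be a multiple of all periods. Then Algorithm 1 satisfies

$$
\frac\mu2\,\mathbb E\|x(\bar t)-x^*\|^2\le2e^{-\vartheta\bar t}\Delta ,
$$

and its expected wall-clock time is at most $50M\bar t$.

*Proof.* See Appendix A. ∎

To obtain the upper bound in Theorem 1, take $\theta=\theta^*/2$. Round $\vartheta^{-1}\ln(12/\epsilon)$ up to a multiple $\bar t$ of the largest period, which is at most $2/\theta$. By Markov's inequality, the error exceeds $\epsilon\Delta$ with probability at most $1/6$. Likewise, the time exceeds $300M\bar t$ with probability at most $1/6$.

## VI. Comparison with Baselines

We now restrict the devices in a set $\mathcal S$ to SL and all others to FL. Batch sizes, cut layers, and update rules remain free. Pure FL and pure SL are the two extreme cases.

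A mode can be forbidden by making its fixed delay so large that no such job finishes in time. For all sufficiently large values, (5) gives the same rate as substituting $\tau=\infty$ in (4). Denote this rate by $\theta^*_{\mathcal S}$. Theorem 1 then applies to the restricted system with $\theta^*_{\mathcal S}$ in place of $\theta^*$.

**Corollary 1.** Define

$$
\Theta^{\rm F}=\Big(\sum_{k\notin\mathcal S}\kappa_k\tau_k^{\rm F}(1)^2\Big)^{1/2}+\max_{k\notin\mathcal S}\Gamma_k^{\rm F}\sqrt{\kappa_kD_k},\qquad
\Theta^{\rm S}=\sum_{k\in\mathcal S}\sqrt{\kappa_k}\max_{1\le m\le D_k}\frac{\tau_k^{\rm S}(m)}{\sqrt m}.
$$

Then $(\Theta^{\rm F}+\Theta^{\rm S})/3\le1/\theta^*_{\mathcal S}\le\Theta^{\rm F}+\Theta^{\rm S}$.

*Proof.* The restricted load is at most one exactly when no FL device has a late size and

$$
\theta^2\sum_{k\notin\mathcal S}\kappa_k\tau_k^{\rm F}(1)^2+\theta\Theta^{\rm S}\le1 .
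$$

In that case $\theta\Theta^{\rm S}\le1$. Also $\theta\Theta^{\rm F}\le2$, because $D_k$ is not late for $k\notin\mathcal S$. Conversely, $\tau_k^{\rm F}(m)/u_k(m)\le\theta\Theta^{\rm F}$ for $k\notin\mathcal S$ and $1\le m\le D_k$. Hence $\theta(\Theta^{\rm F}+\Theta^{\rm S})<1$ implies both conditions. ∎

**Corollary 2.** Every system has a set $\mathcal S$ with $\theta^*_{\mathcal S}\ge\theta^*/(4N^{1/4})$. Conversely, for all $K$ and $D$, there is a system of $K$ identical devices with $D$ samples each and $M=1$ in which $\theta^*_{\mathcal S}\le9\theta^*/N^{1/4}$ for every $\mathcal S$.

*Proof.* Fix $\theta<\theta^*$ and put $g=N^{1/4}$. Let $s_k(m)=\tau^{\rm S}_k(m)/u_k(m)$, and let $\bar s_k$ be its maximum over $[1,D_k]$, attained at $m_k^*$. By (3), changing $m$ by a factor $t\ge1$ changes $s_k$ by a factor at most $\sqrt t$.

Choose $\mathcal S=\{k:\bar s_k\le gP_k\}$. Then $\theta\Theta^{\rm S}\le g$.

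Now let $k\notin\mathcal S$. No size within a factor $g^2$ of $m^*_k$ is late, since otherwise $P_k\ge\bar s_k/g$. In particular, $m'=\min\{D_k,g^2m^*_k\}$ is not late. Since $D_k/m'\le g^2$, this gives $\theta\Gamma_k^{\rm F}\sqrt{\kappa_kD_k}\le g$.

Next we bound $w_k=(\tau_k^{\rm F}(1)/u_k(1))^2$ in three cases.

- If the device is not prompt, then $m_k^*>g^2$ and $m_k^*/g^2$ is not late. Thus $w_k\le D_k/g^2$.
- If it is damped, then $w_k\le P_k$.
- Otherwise $P_k\ge\sqrt{w_k}\,s_k(1)\ge\bar s_k\sqrt{w_k/D_k}$. Again $w_k\le D_k/g^2$.

Therefore $\sum_{k\notin\mathcal S}w_k\le1+g^2$, and $\theta(\Theta^{\rm F}+\Theta^{\rm S})\le4g$. There are finitely many sets $\mathcal S$, so Corollary 1 and the limit $\theta\uparrow\theta^*$ prove the first claim.

For the converse, take $\kappa_k=\kappa\ge D$, $\tau^{\rm S}(\xi)=\xi$, and $\tau^{\rm F}(\xi)=\sqrt N(1+\xi/D)$. One of the two modes has at least $K/2$ devices, so Corollary 1 gives $1/\theta^*_{\mathcal S}\ge\sqrt{NK\kappa}/6$.

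Without the restriction, a late size satisfies $m/u(m)=\theta^2\kappa u(m)\le2\sqrt N\theta^2\kappa$. The second term of (4) obeys the same bound. Hence $1/\theta^*\le(2\sqrt NK\kappa)^{1/2}$, and the ratio of the two rates is at least $N^{1/4}/(6\sqrt2)$. ∎

## VII. Conclusions

For ill-conditioned regularized convex learning with constant affine delays, the minimax delay of HSFL is governed by the single inequality $\sum_kP_k(\theta)\le1$. The same calculation supplies the modes, cut layers, and batch sizes. The bounds match up to absolute constants when the number of cut layers is bounded.

The result is a worst-case statement in high dimension. The algorithm stores per-device state at the server, and its constants have not been optimized. Nonconvex losses, time-varying channels or bandwidth, and the exact dependence on $M$ are not settled here.

## Appendix A: Proof of Theorem 2

Write $\mathcal I[Z]=\mathbb E\int_0^{\bar t}e^{\vartheta t}Z(t)\,dt$.

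Every query point is a convex combination of zero and values of $x$, and gradients grow at most linearly. Hence $\sup_{t\le\bar t}\|x(t)\|$ is at most exponential in the number of rings, with instance-dependent constants. All expectations below are therefore finite.

### A. Reference Points Lose Almost No Weight

**Lemma 3.** For each convex $\psi\ge0$ of at most quadratic growth,

$$
\mathcal I[\psi(y_j)]\le(1+25\vartheta h_j)\,\mathcal I[\psi(q)]+25h_j\psi(0).
$$

For a damped device, the same holds with $(z,x,h_J)$ in place of $(y_j,q,h_j)$.

*Proof.* Note that $\vartheta h_j\le1/10$. Let $w(t)=\psi([q]_{h_j}(t))$. Jensen's inequality on each period gives

$$
\mathcal I[w]\le e^{3\vartheta h_j}\big(\mathcal I[\psi(q)]+2h_j\psi(0)\big).\tag{10}
$$

This proves the claim for points that are not read from the stack.

For the others, put $h=h_r\le h_j$. Let $\pi(s)$ be the probability that token $n\ge1$ is on top at time $nh+s$. This event depends only on the increments of $\mathcal N_r$ after time $nh$. It is thus independent of $w(nh)$, and $\pi$ does not depend on $n$.

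Only one token is on top at any time, so $\sum_{1\le n\le t/h}\pi(t-nh)\le1$. Integrating over $t\in[ih,(i+1)h)$ gives $\int_0^{ih}\pi\le h$ for every integer $i\ge1$. Therefore $\int_0^\infty\pi\le h$.

If $s\in[ih,(i+1)h)$, being on top at age $s$ requires at least $i$ rings within time $(i+1)h$. This has probability at most

$$
\frac{((i+1)/8)^i}{i!}\le e\,(e/8)^i .
$$

Consequently,

$$
\int_0^\infty e^{\vartheta s}\pi(s)\,ds\le h+\vartheta h^2\sum_{i\ge0}(i+1)e^{(i+1)/10}\,e\,(e/8)^i\le h(1+8\vartheta h).
$$

The same tail bound applies to token $0$, and shows that its expected weighted time on top is at most $5h$. Since $w$ is constant on each interval $[nh,(n+1)h)$, summing over tokens yields

$$
\mathcal I[\psi(y_j)]\le5h\psi(0)+(1+8\vartheta h)\,\mathcal I[w].
$$

Combine this with (10) and $e^{11\vartheta h_j}\le1+25\vartheta h_j$. The proof for $z$ is identical. ∎

### B. Drift and Variance

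Use the filtration generated by the clocks up to time $t$ and by the samples that have entered (9) by then. An unused second draw has not influenced the trajectory. When it is used, its samples are therefore still independent and uniform.

Put $\delta_j=\nabla f(p_j)-\nabla f(p_{j-1})$. Rung $j$ has compensated drift $\bar G_j+(\delta_j-\bar G_j)=\delta_j$. The sum telescopes, so the compensated drift of $U$ is

$$
g=\nabla f(\hat q)+\eta(x-z).
$$

Define $B_j=f(y_j)-f(\hat q)-\langle\nabla f(\hat q),y_j-\hat q\rangle\ge0$. The standard inequality for smooth convex functions [20, Thm. 2.1.5], averaged over the samples, gives

$$
\frac1D\sum_i\|\nabla f_i(y_j)-\nabla f_i(\hat q)\|^2\le2LB_j .
$$

Each $p_j$ equals $y_j$ or $\hat q$. The variance $V_j$ of a draw for the current pair thus satisfies $V_j\le4L(B_{j-1}+B_j)/\xi_j$.

Conditionally on all clocks, the token or label in use at time $t$ is fixed. Its pair of points is determined before the samples of its first draw are used. Hence $\mathbb E\|\bar G_j-\delta_j\|^2=\mathbb EV_j$ at time $t$.

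Let $v$ be the predictable rate at which the squared jumps of $U$ accumulate. Rung $j$ contributes $(V_j+\|\bar G_j-\delta_j\|^2)/\rho_j$, and the correction contributes at most $2LB_J/\rho$. Lemma 2 gives

$$
\mathbb Ev\le\sum_{j=1}^J\frac{256\mu}{\theta^2h_{j-1}}\mathbb E(B_{j-1}+B_j)+\frac{4\mu}{\theta^2h_J}\mathbb EB_J
\le\frac{512\mu}{\theta^2}\sum_{j=0}^J\frac{\mathbb EB_j}{h_j}.
$$

By the choice of $\vartheta$ and $\beta_j$, this says

$$
\frac{\vartheta}{2\mu}\,\mathbb Ev\le\sum_j\beta_j\,\mathbb EB_j .\tag{11}
$$

### C. Energy Estimate

Let $\phi(y)=f(y)-f(x^*)-\langle\nabla f(x^*),y-x^*\rangle$. This function is convex and nonnegative, and it vanishes at $x^*$. By (7), $z-\hat q=\sum_j\beta_j(\hat q-y_j)$. Convexity then gives

$$
\langle\nabla\phi(\hat q),z-x^*\rangle\ge(1+\beta)\phi(\hat q)-\sum_j\beta_j\phi(y_j)+\sum_j\beta_jB_j .
$$

Since $q-\hat q=(x-z)/(1+\beta)$, smoothness gives

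$$
\langle\nabla\phi(\hat q),x-z\rangle\ge(1+\beta)\big(\phi(q)-\phi(\hat q)\big)-\frac\eta2\|x-z\|^2 .
$$

Add these two inequalities and the identity

$$
\eta\langle x-z,x-x^*\rangle=\frac\eta2\big(\|x-z\|^2+\|x-x^*\|^2-\|z-x^*\|^2\big).
$$

We obtain

$$
\langle g-\nabla f(x^*),x-x^*\rangle\ge(1+\beta)\phi(q)-\sum_j\beta_j\phi(y_j)+\sum_j\beta_jB_j+\frac\eta2\big(\|x-x^*\|^2-\|z-x^*\|^2\big).\tag{12}
$$

Apply $\mathcal I$ to (12). Since $J+1\le4M$, we have $\sum_j25\vartheta h_j\beta_j\le1$. By Lemma 3, the terms involving $\phi$ contribute at least $-\phi(0)/\vartheta$.

The last term of (12) vanishes for a corrected device. For a damped device, $\eta\le L/\beta_J$ and Lemma 2(c) give

$$
25\eta\vartheta h_J\le2500M\vartheta^2Lh_J^2\le\mu P_k .
$$

Use Lemma 3 with $\psi=\|\cdot-x^*\|^2$, and then (11). In both cases,

$$
\mathcal I\Big[\langle g-\nabla f(x^*),x-x^*\rangle-\frac{\vartheta v}{2\mu}\Big]\ge-\frac{\phi(0)}\vartheta-\frac{\mu P_k}2\Big(\mathcal I\big[\|x-x^*\|^2\big]+\frac{\|x^*\|^2}\vartheta\Big).\tag{13}
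$$

Let $\Psi(t)=\frac\mu{2\vartheta}e^{\vartheta t}\|x(t)-x^*\|^2$. Almost surely, no two clocks ring together. The chain rule with jumps, applied to (8) with $\mu x^*+\sum_k\nabla f_k(x^*)=0$, gives

$$
\mathbb E\Psi(\bar t)=\Psi(0)-\frac\mu2\mathcal I\big[\|x-x^*\|^2\big]-\sum_k\mathcal I\Big[\langle g_k-\nabla f_k(x^*),x-x^*\rangle-\frac{\vartheta v_k}{2\mu}\Big].
$$

Insert (13) and use $\sum_kP_k\le1$. Since $\Delta=\frac\mu2\|x^*\|^2+\sum_k\phi_k(0)$,

$$
\mathbb E\Psi(\bar t)\le\frac{\mu\|x^*\|^2+\sum_k\phi_k(0)}\vartheta\le\frac{2\Delta}\vartheta .
$$

This is the error bound.

### D. Wall-Clock Time

Consider an SL rung $j$ during $[0,\bar t)$. It has at most $\bar t/h_j$ labels, plus one for each ring of $\mathcal N_r$ if $j>r$. Including second draws, it makes at most $1.25\,\bar t/h_j$ draws in expectation. Each takes at most $8P_kh_j$, so the rung costs at most $10P_k\bar t$.

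Exact gradients computed by SL cost at most $P_k\bar t$. Corrections cost at most $2P_k\bar t$ in expectation. The expected SL time of the whole system is thus at most $(10(M+2)+3)\bar t\le33M\bar t$.

The initial gradients computed by FL take at most $\bar t$, in parallel, because $\tau^{\rm F}(D)<h_0$ for those devices. Running the virtual clock takes $12\bar t$. The total is at most $50M\bar t$. ∎

## Appendix B: Proof of the Lower Bound

Fix a deadline $T$ and take $\theta=8\theta^*$, so that $P(\theta)>4$. We first construct quadratic losses whose minimizer can be uncovered only slowly. We then make the construction valid against every randomized scheme.

### A. Groups and Prices

A device is of *type I* if the first term in (4) equals $P_k$. It forms a group $G$ by itself, with *price* $p_G=P_k$. Let $\bar m$ be a late size attaining that term.

Every other device is prompt and has $P_k=w_ke_k$, where

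$$
w_k=\theta^2\kappa_k\tau_k^{\rm F}(1)^2<1,\qquad e_k=\min\{1,\tau_k^{\rm S}(1)/\tau_k^{\rm F}(1)\}.
$$

Sort these devices by decreasing $e_k$. Cut the list greedily into *clusters* with $\sum w_k\in[1,2)$, leaving a remainder of weight less than one. Each cluster is a group, with price $p_G=\min_{k\in G}e_k$.

The first piece of the list has total load at most $2$. Every later piece, including the remainder, has total load at most twice the price of the preceding cluster. Hence

$$
p:=\sum_Gp_G\ge\frac{P(\theta)-2}2>1 .\tag{14}
$$

### B. Chains

A *chain* is a separate block of coordinates $(x_j)_{j\in\mathbb Z}\in\ell_2(\mathbb Z)$. Samples are assigned to chains as follows.

- A type-I device has $m_G=\lfloor\bar m\rfloor$ chains. Each receives its own $\lfloor D_k/m_G\rfloor$ samples. The *stride* of the device is $n_k=1$.
- A cluster has $m_G=1$ chain, which receives all samples of its devices. With $\delta=\min_{k\in G}\tau_k^{\rm F}(1)$, the strides are $n_k=\lfloor\tau_k^{\rm F}(1)/\delta\rfloor$.

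Unassigned samples have zero loss. An assigned sample of device $k$ has the loss

$$
\frac{aL_k}2\sum_j(x_{j+n_k}-x_j)^2\tag{15}
$$

on its chain. This loss is $4aL_k$-smooth. The absolute constant $a>0$ is fixed in Part D.

On one chain, the Hessian $H$ of $F$ acts by

$$
(Hx)_j=\mu x_j+\sum_{k\in G}\lambda_k(2x_j-x_{j+n_k}-x_{j-n_k}).
$$

Here $\lambda_k=aL_k$ in a cluster, and $\lambda_k=aL_k\lfloor D_k/m_G\rfloor/D_k\ge aL_k/(2m_G)$ for type I. In both cases, Assumption 2 gives $\lambda_k\ge a\mu$.

Define $\gamma>0$ by $\sum_k4\lambda_k\sinh^2(\gamma n_k/2)=\mu$, and let $\bar n=\max_{k\in G}n_k$. Then $\gamma^2\sum_k\lambda_kn_k^2\le\mu$. In a cluster, $\delta n_k\ge\tau_k^{\rm F}(1)/2$ and $\sum w_k\ge1$. It follows that

$$
\gamma\bar n\le\frac1{\sqrt a},\qquad
\gamma\le\sqrt{\frac2a}\,\theta u_k(\bar m)\ \ \text{(type I)},\qquad
\gamma\le\frac{2\theta\delta}{\sqrt a}\ \ \text{(cluster)}.\tag{16}
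$$

On each chain $\alpha$ of group $G$, let $v_j$ be proportional to $e^{-\gamma|j|}$, with squared norm $\pi_\alpha=p_G/(p\,m_G)$. The whole vector $v$ has norm one. By the choice of $\gamma$, the vector $b=Hv$ vanishes for $|j|\ge\bar n$ on each chain. Subtract $\langle b,x\rangle$ from every sample loss of device 1. The minimizer of $F$ is then $v$.

Since $|v_{j+1}-v_j|\le\gamma\max\{v_j,v_{j+1}\}$, the triangle inequality gives $\sum_j(v_{j+n}-v_j)^2\le2n^2\gamma^2\pi_\alpha$. Hence the initial gap is $\frac12\langle v,Hv\rangle\le\frac32\mu$.

### C. Speed of Information

Give each chain a *radius* $R_\alpha(t)$, initially $\bar n-1$. Suppose that a job of device $k$ is launched at time $s$ and uses a sample of chain $\alpha$. On completion, replace $R_\alpha$ by $\max\{R_\alpha,R_\alpha(s)+n_k\}$.

Let $S_G(t)$ be the total duration of the SL jobs of group $G$ completed by time $t$. Since the server is sequential, $\sum_GS_G(T)\le T$.

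*Clusters.* An FL job lasts at least $\delta n_k$. An SL job lasts at least $\tau_k^{\rm S}(1)\ge p_G\delta n_k$. Induction over completions gives

$$
\delta\big(R_\alpha(t)-R_\alpha(0)\big)\le t+S_G(t)/p_G .
$$

*Type I.* A job of size $\xi$ raises at most $\min\{\xi,m_G\}$ radii, each by at most one. By (3), in either mode it lasts at least

$$
\frac{\min\{\xi,m_G\}}{m_G}\,\tau(m_G)\ge\frac{\min\{\xi,m_G\}}{2m_G}\,\tau(\bar m).
$$

Now $\tau_k^{\rm F}(\bar m)\ge u_k(\bar m)$ and $\tau_k^{\rm S}(\bar m)=p_Gu_k(\bar m)$. The average radius of the group therefore grows by at most $2(T+S_G(T)/p_G)/u_k(\bar m)$.

By (16), in every group the average of $\gamma(R_\alpha(T)+1)$ is at most

$$
a^{-1/2}\big[1+3\theta\big(T+S_G(T)/p_G\big)\big].
$$

Average over the groups with weights $p_G/p$. By (14),

$$
\sum_\alpha\pi_\alpha\gamma_\alpha\big(R_\alpha(T)+1\big)\le a^{-1/2}(1+6\theta T).
$$

On one chain, a geometric sum gives $\sum_{|j|>R}v_j^2\ge\pi_\alpha e^{-2\gamma(R+1)}$. By Jensen's inequality, under every schedule the part of $v$ outside the radii has norm at least

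$$
\sigma:=\exp\big(-a^{-1/2}(1+6\theta T)\big).\tag{17}
$$

### D. Arbitrary Randomized Schemes

We modify the losses in three steps.

*1) Truncation and flat regions.* Set all coordinates with $|j|>W$ to zero, where $W$ exceeds all strides. This leaves $d_0$ coordinates. In (15), replace each square $t^2$ by $(|t|-2\zeta)_+^2$. Convexity and the smoothness bound are preserved.

By strong convexity, the minimizer and the initial gap converge to their former values as first $\zeta\to0$ and then $W\to\infty$. Choose $W$, and then $\zeta>0$, so that the new minimizer $v'$ satisfies $\|v'-v\|\le\sigma/4$, the gap is at most $2\mu$, and $\zeta\sqrt{d_0}\le\sigma/4$.

*2) Rotation.* Evaluate all sample losses at $U^\top x$, where $U\in\mathbb R^{d\times d_0}$ has uniformly random orthonormal columns.

*3) Hiding distant queries.* Let $g$ be the nonlinear part of an assigned sample loss, and let $\ell=4aL_k$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,4]$ and to $0$ on $[8,\infty)$. Replace $g$ by

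$$
\chi(\|x\|)\,g(x)+C_1\ell\,(\|x\|-2)_+^2 .
$$

We have $|g(x)|\le\ell\|x\|^2/2$ and $\|\nabla g(x)\|\le\ell\|x\|$. Hence, almost everywhere, the Hessian of $\chi g$ equals $\chi\nabla^2g$ plus a term supported on $4\le\|x\|\le8$. That term has norm at most $C_1\ell$ for a suitable absolute constant $C_1$.

The Hessian of $(\|x\|-2)_+^2$ lies between $0$ and $2I$, and is at least $I$ for $\|x\|\ge4$. The new loss is therefore convex and $(1+3C_1)\ell$-smooth. Taking $a=1/(4+12C_1)$ makes Assumption 1 hold.

Nothing has changed in the ball of radius $2$, and $\|v'\|\le5/4$. Thus $x^*=Uv'$ and $\Delta\le2\mu$.

Now fix a scheme. Call a column of $U$ *exposed* at time $t$ if its index satisfies $|j|\le R_\alpha(t)$. Consider an auxiliary execution in which a job launched at time $s$ is answered after dropping every term of (15) whose two indices both lie outside $[-R_\alpha(s),R_\alpha(s)]$. Such an answer depends only on columns that are exposed when the job completes. The linear term involves only columns that are exposed initially.

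In this execution, the actions of the scheme and the next columns to be exposed are functions of its random seed and the columns already exposed. By induction, the unexposed columns are conditionally a uniform orthonormal frame in the orthogonal complement of the exposed ones. For a point with $\|x\|\le8$ and a column $U_j$ that is unexposed when the point is chosen, Chebyshev's inequality gives

$$
\Pr\big[|\langle U_j,x\rangle|>\zeta\big]\le\frac{64}{\zeta^2(d-d_0)} .
$$

Whether a job finishes by time $T$ is known at launch. The jobs that do so contain at most $(K+1)T/\Gamma_{\min}$ points, where $\Gamma_{\min}$ is the smallest per-sample delay. Include the output as one more point. For large $d$, a union bound shows that none of the above events occurs, with probability at least $0.9$.

In that case, every dropped term vanishes together with its gradient at every query of norm at most $8$. At queries of larger norm, the answer does not involve these terms. The true and auxiliary executions therefore coincide.

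If $\|\hat x\|\le8$, then (17) gives

$$
\|\hat x-x^*\|\ge\|U^\top\hat x-v\|-\sigma/4\ge\sigma-\zeta\sqrt{d_0}-\sigma/4\ge\sigma/2 .
$$

The same bound is clear if $\|\hat x\|>8$. Thus, for some fixed $U$, with probability at least $0.9$,

$$
\frac\mu2\|\hat x-x^*\|^2\ge\frac{\sigma^2}{16}\,\Delta .
$$

A scheme that succeeds with probability $2/3$ must therefore have $\epsilon\ge\sigma^2/16$. By (17), this means

$$
\ln\frac1{16\epsilon}\le\frac2{\sqrt a}\,(1+48\theta^*T).
$$

For $\epsilon$ below an absolute constant, we obtain $T\ge c\ln(1/\epsilon)/\theta^*$. ∎

### E. Proof of Proposition 1

Take $\theta=16\theta^*$ and one representative from each pair. By Lemma 1, the representatives have total load greater than $4$, so Parts A and B apply to them.

Divide the terms of each loss (15) between the representative and the corresponding sample of its twin, according to the parity of $\lfloor j/n_k\rfloor$. The quadratic objective is unchanged, and the twin joins the same group. The terms of each device now involve pairwise disjoint pairs of coordinates. Part C holds with $2T$ in place of the FL time of a type-I group.

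In Part D, consider a job of the auxiliary execution. All its points are functions of the seed, the columns exposed at launch, and the columns paired with those by this device's terms. Because the pairs are disjoint, no dropped term of the device involves any of these columns. Conditioning on them, we apply the same Chebyshev bound to the columns of the dropped terms. The output is treated as before, and the rest of the proof is unchanged. ∎

## References

[1] K. Guo, X. Li, X. Wang, H. H. Yang, W. Feng, and T. Q. S. Quek, "Accelerating wireless distributed learning via hybrid split and federated learning optimization," arXiv:2511.19851, 2025.

[2] X. Liu, Y. Deng, and T. Mahmoodi, "Wireless distributed learning: A new hybrid split and federated learning approach," *IEEE Trans. Wireless Commun.*, 2023.

[3] B. McMahan *et al.*, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

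[4] O. Gupta and R. Raskar, "Distributed learning of deep neural network over multiple agents," *J. Netw. Comput. Appl.*, 2018.

[5] Y. Li and X. Lyu, "Convergence analysis of sequential federated learning on heterogeneous data," in *Proc. NeurIPS*, 2023.

[6] R. Ganian, F. Mc Inerney, and D. Tsigkari, "Makespan minimization in split learning: From theory to practice," arXiv:2602.06693, 2026.

[7] W. Wei and X. Chen, "Efficient resource optimization for split federated learning," arXiv:2608.17849, 2026.

[8] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *Proc. NeurIPS*, 2013.

[9] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *J. Mach. Learn. Res.*, 2018.

[10] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.

[11] N. Wang and S. Zhang, "A gradient complexity analysis for minimizing the sum of strongly convex functions with varying condition numbers," arXiv:2208.06524, 2022.

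[12] J. D. Lee, Q. Lin, T. Ma, and T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," arXiv:1507.07595, 2015.

[13] H. Hendrikx, F. Bach, and L. Massoulié, "An optimal algorithm for decentralized finite-sum optimization," *SIAM J. Optim.*, 2021.

[14] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," arXiv:2305.12387, 2023.

[15] A. Maranjyan and P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," arXiv:2509.22860, 2025.

[16] A. Tyurin, K. Gruntkowska, and P. Richtárik, "Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations," arXiv:2405.15545, 2024.

[17] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

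[18] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," in *Proc. NeurIPS*, 2018.

[19] M. Even *et al.*, "Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms," in *Proc. NeurIPS*, 2021.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[21] A. Ivanova *et al.*, "Oracle complexity separation in convex optimization," arXiv:2002.02706, 2020.
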